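# Contextual Bandits with Knapsacks under Unknown Reward and Cost Smoothness: The Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with knapsacks (CBwK) whose expected rewards and costs are Hölder functions with two different, unknown degrees of smoothness. Existing guarantees for nonparametric CBwK require both degrees as input. We determine, up to logarithmic factors, the full Pareto frontier of regret without this input. Let $T$ be the horizon, $B$ the budget, and $M$ a known bound on the number of non-null pulls of the optimal policy. Adapting to the smoothness of the rewards is free for all Hölder classes exactly when $M\gtrsim\sqrt{BT}$, whereas adapting to that of the costs is free exactly when $M\asymp T$, both up to factors $T^{o(1)}$. Below these thresholds the price is polynomial. We also obtain the minimax regret under known smoothness at sublinear budgets. Up to logarithms, it depends on $B$ and $M$ but not on $T$. The price of adaptation does depend on $T$, and grows with it.

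## 1 INTRODUCTION

In contextual bandits with knapsacks, a learner observes a context, pulls an arm, earns a reward and consumes resources. It may also skip a round by pulling a null arm, and it must stop once a resource is depleted (Badanidiyuru et al., 2014; Agrawal and Devanur, 2016). Often the budget pays for only a small fraction of the rounds. An advertiser, for example, sees far more impressions than it can buy.

Han et al. (2023) gave the first guarantees for CBwK with nonparametric reward and cost classes. If these classes have metric entropies $\epsilon^{-p_1}$ and $\epsilon^{-p_2}$ and $B=\Omega(T)$, their algorithm SquareCBwK has the optimal regret $\tilde O(T^{\theta(p_1)}+T^{\theta(p_2)})$, where
$$\theta(p)=\frac{1+p}{2+p}.$$
A two-stage variant handles certain sublinear budgets. The regression oracles, the learning rate and the length of the first stage are all chosen using $p_1$ and $p_2$, which a practitioner rarely knows. This raises the following question:

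*How does the budget affect the price of not knowing the complexities of the reward and cost classes, and is the price the same for both?*

We answer it for Hölder classes on $[0,1]^D$, where smoothness $\beta$ corresponds to $p=D/\beta$. The following calculation explains the answer. Suppose that a set of contexts, visited $m$ times in total, hides a gain $\Delta$ per visit. There are $T/m$ places where this set could be. Inspecting one place costs regret $1/\Delta$ if the gain comes from a higher reward. It costs $Z/\Delta$ if the gain comes from a lower cost, where $Z$ is the value of one unit of budget. The hidden gain times the cost of the search is therefore $T$ for rewards and $ZT$ for costs. A tight budget can reduce the minimax regret without reducing these products, and adaptation then fails.

### 1.1 Our contributions

**An adaptive algorithm.** In Section 3.1 we introduce ProbeCBwK. It takes a target regret $R$ for the smoothest instances and has a guarantee for all pairs $(p_1,p_2)$ at once. It allows several resources, higher-order smoothness and any context distribution, and it needs no self-similarity condition.

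**A matching lower bound.** In Section 3.2 we show that every algorithm is matched, up to logarithms and on all these classes simultaneously, by ProbeCBwK with some value of $R$.

**Minimax rates and sharp thresholds.** In Section 3.3 we deduce that the minimax regret is $\tilde\Theta(\min\{M,\,M^{\theta(p_1)}+(M^2/B)^{\theta(p_2)}\})$. For Hölder classes with polynomially sublinear budgets, this improves the worst-case guarantee of Han et al. (2023) by a polynomial factor. We also show that two distinct nontrivial minimax rates can be attained together exactly when their product is at least $T$, if the reward classes differ, or $ZT$, if the cost classes differ.

### 1.2 Other related works

**CBwK under realizability.** Slivkins et al. (2023) also reduce CBwK to regression. Later work treats small budgets (Chzhen et al., 2023; Guo and Liu, 2025), adversarial contexts (Sarkar and Sinha, 2026) and gap-dependent rates (Ben Yahmed, 2026). These works assume correctly specified classes. Without contexts, horizon-free bounds go back to Badanidiyuru et al. (2018).

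**Unknown smoothness.** Nonparametric contextual bandits with known smoothness were studied by Rigollet and Zeevi (2010) and Hu et al. (2022). Gur et al. (2022) show that the faster rates available under a margin condition cannot in general be attained adaptively, and they restore adaptivity under self-similarity. We assume no margin condition, and our obstruction comes from the budget. For continuum-armed bandits, Locatelli and Carpentier (2018) proved that adaptation is impossible and Hadiji (2019) found the Pareto frontier; see also Krishnamurthy et al. (2020). Our frontier reduces to Hadiji's when costs are of constant size and $T\ge B^2$.

**Techniques.** We use the primal-dual scheme of Agrawal and Devanur (2016), the elliptical potential argument (Abbasi-Yadkori et al., 2011), and ridge regression weighted by variance and uncertainty (Zhou et al., 2021; Zhou and Gu, 2022). Random checks at several scales followed by restarts come from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021). Random subsampling of candidates appears in Zhu and Nowak (2020). Our lower bound combines the hidden-bump argument of Locatelli and Carpentier (2018) and Gur et al. (2022) with the flat-reward instances of Han et al. (2023).

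## 2 PRELIMINARIES

**Notations.** The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on the numbers of arms and resources, the dimension and the smoothness exponents. The symbol $\tilde O(\cdot)$ also hides powers of $\log T$. A *dyadic* number is an integer power of 2.

### 2.1 Basic setup

Contexts $x_t\in[0,1]^D$ are i.i.d. from an unknown distribution $P$. Pulling $a_t\in[K]$ yields a reward $r_t\in[0,1]$ and costs $c_t\in[0,1]^d$. These are drawn from a law depending only on $(x_t,a_t)$, with means $f^*(x_t,a_t)$ and $g^*(x_t,a_t)$. Arm $K$ is null and has zero reward and cost.

Each resource has budget $B$, where $3\le B\le T$. The process ends at the first round $\tau$ in which some total cost exceeds $B-1$, or at $\tau=T$. The regret is
$$\mathrm{Reg}=\mathrm{OPT}_{\rm DP}-\mathbb E\sum_{t\le\tau}r_t,$$
where $\mathrm{OPT}_{\rm DP}$ is the value of the best dynamic policy that knows $P,f^*,g^*$. With $\rho=B/T$, the static relaxation is
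$$\mathrm{OPT}=\max_{\pi}\ \mathbb E_{x\sim P,\,a\sim\pi(x)}f^*(x,a)\quad\text{s.t.}\quad \mathbb E_{x\sim P,\,a\sim\pi(x)}g^*(x,a)\le\rho\mathbf 1. \tag{1}$$

**Assumption 2.1.** The learner knows $M\in[B,T]$ such that some optimal solution $\pi^*$ of (1) pulls a non-null arm with probability at most $M/T$.

The choice $M=T$ is always valid. If every non-null arm uses at least $c_0$ of the first resource in expectation, then $M=\min\{T,B/c_0\}$ is valid. We write $Z=M/B$, so that $Z\sqrt B=\sqrt{ZM}$.

**Lemma 2.1.** *We have $\mathrm{OPT}_{\rm DP}\le T\,\mathrm{OPT}\le M$. If only one resource is ever consumed, then $\mathrm{OPT}_{\rm DP}\ge T\,\mathrm{OPT}-2Z\sqrt B$.*

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. The class $\mathcal H(\beta)$ consists of the functions $[0,1]^D\to[0,1]$ whose partial derivatives of order at most $\ell$ are bounded by 1, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant 1 in $\|\cdot\|_\infty$.

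**Definition 2.1.** The class $\mathcal I(p_1,p_2)$ consists of the instances satisfying Assumption 2.1 with $f^*(\cdot,a)\in\mathcal H(D/p_1)$ and $g_j^*(\cdot,a)\in\mathcal H(D/p_2)$ for all $a,j$. The class $\mathcal I_0$ consists of the instances satisfying Assumption 2.1 whose means are affine functions of the first coordinate of $x$.

Note that $\mathcal I_0\subset\mathcal I(p_1,p_2)$ for all $p_1,p_2$. Our algorithm knows only a lower bound $\underline p>0$ on both exponents, which may be arbitrarily small.

To treat rewards and costs together, we set
$$(h_0,s_0,p_{(0)})=(f^*,1,p_1),\qquad (h_j,s_j,p_{(j)})=(g_j^*,Z,p_2)\quad(j\ge1),\qquad v_j=1+s_jh_j.$$

### 2.2 Local Regression Oracles

Level $k$ partitions $[0,1]^D$ into $N_k=2^{kD}$ equal cubes, called cells. Let $\psi(x)\in[0,1]^q$ list the monomials of degree less than $D/\underline p$, with $\psi_1\equiv1$. By Taylor's theorem there is $C_0=C_0(D,\underline p)$ such that, on each level-$k$ cell,
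$$|h_j(\cdot,a)-\langle\vartheta,\psi\rangle|\le C_0N_k^{-1/p_{(j)}}\quad\text{for some }\|\vartheta\|_2\le C_0. \tag{2}$$

A *mode* is a tuple $(j,a,k,\Delta)$ with $0\le j\le d$, $a<K$ and $\Delta\le1/4$. A *probe* of this mode estimates $h_j(\cdot,a)$ on one level-$k$ cell. After receiving samples $(x_i,y_i)$, it computes
$$V=I+\sum_i\frac{\psi(x_i)\psi(x_i)^\top}{\sigma_i^2},\qquad \hat h(x)=\operatorname{clip}_{[0,1]}\Big\langle V^{-1}\sum_i\frac{\psi(x_i)y_i}{\sigma_i^2},\psi(x)\Big\rangle,$$
$$w(x)=\omega\|\psi(x)\|_{V^{-1}},\qquad \sigma^2(x)=\hat h(x)+w(x)+1/s_j.$$
Here $\sigma_i^2$ is the value of $\sigma^2(x_i)$ just before sample $i$ arrives, and $\omega=C_1\log T$ for a large constant $C_1$. Put $\Gamma=2q\omega^2\log(1+T^2)$.

The probe is *unresolved* at $x$ if $w(x)>\Delta\sigma^2(x)$. It will receive samples only at such points, and this decision is made before the outcome is seen. A mode and its probes are *adequate* if
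$$C_0N_k^{-1/p_{(j)}}\le\Delta/(s_j\sqrt\Gamma). \tag{3}$$
The learner does not know which modes are adequate.

**Lemma 2.2.** *Consider a family of probes with polynomially many possible labels in $T$.*

1. *Each probe receives at most $\Gamma s_j/\Delta^2$ samples. Its widths at these samples, measured on arrival, sum to at most $\Gamma/\Delta$. Its width function never increases.*
2. *With probability $1-O(T^{-2})$, every adequate probe satisfies $|\hat h-h_j(\cdot,a)|\le w$ on its cell at all times.*
3. *On that event, an adequate probe is unresolved wherever $s_jw(x)>2\Delta v_j(x,a)$.*

### 2.3 Online Gradient Descent

Our algorithm adds a virtual resource with budget $B$ that charges $1/Z$ per non-null pull. By Assumption 2.1, $\pi^*$ remains feasible, so OPT is unchanged. In the algorithm and its analysis, $d$ and $\tau$ account for this resource. In particular, there are at most $M$ non-null pulls.

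Prices lie in $\Lambda=[0,Z]^d$. They start at $\lambda_1=0$ and follow
$$\lambda_{t+1}=\operatorname{Proj}_\Lambda\Big(\lambda_t+\frac Z{\sqrt B}(c_t-\rho\mathbf 1)\Big). \tag{4}$$
Define $L(x,a;\lambda)=f^*(x,a)-\langle\lambda,g^*(x,a)\rangle$ and $L_t=L(\cdot,\cdot;\lambda_t)$. For the analysis, draw $a_t^*\sim\pi^*(x_t)$.

**Lemma 2.3.** *For every interval $I\subset[1,\tau]$ and every $\lambda\in\Lambda$,*
$$\sum_{t\in I}\langle\lambda-\lambda_t,c_t-\rho\mathbf 1\rangle\le2dZ\sqrt B. \tag{5}$$
*Moreover, for any rule of choosing arms,*
$$\mathrm{Reg}\le\mathbb E\sum_{t\le\tau}\big[L_t(x_t,a_t^*)-L_t(x_t,a_t)\big]+3dZ\sqrt B. \tag{6}$$

## 3 ALGORITHM AND THEORETICAL GUARANTEES

### 3.1 The ProbeCBwK Algorithm

The algorithm runs in stages, each with a dyadic tolerance $\varepsilon$. Its three components are as follows.

**A frozen model.** A stage is divided into epochs. During an epoch, the algorithm holds fixed estimates $\bar h_j(x,a)$ and widths $\bar w_j(x,a)$. It gives the null arm score 0 and scores the other arms by
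$$U(x,a;\lambda)=\min\Big\{1,\ \bar h_0(x,a)-\sum_{j\ge1}\lambda_j\bar h_j(x,a)+\sum_{j\ge0}s_j\bar w_j(x,a)\Big\}.$$
Let $\mathrm{gap}(x,a;\lambda)=\max_{a'}U(x,a';\lambda)-U(x,a;\lambda)$ and $\bar U_t(x)=\max_aU(x,a;\lambda_t)$.

**Probes.** Let $k_j$ be the largest $k\ge0$ with $N_k\le M\varepsilon^2/s_j$. It exists because we will always have $M\varepsilon\ge\sqrt{ZM}$. The stage uses all modes with $k_j\le k\le\lceil\log_2T\rceil$ and dyadic $\Delta\in[\varepsilon,1/4]$. Their number is $J=O(\log^2T)$. The *base modes* $(j,a,k_j,\varepsilon)$ cover every cell and train the next frozen model. The other modes check the current one.

**Alarms.** A stage ends if a probe contradicts the frozen model, or if the scores persistently exceed the realized payoffs. The latter test uses $\Gamma'=(\log T)^{C_2}$, for a sufficiently large $C_2=C_2(K,d,D,\underline p)$.

---

**Algorithm 1: ProbeCBwK**

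**Input:** $T,B,M,\underline p$ and a target $R\in[Z\sqrt B,M]$. Prices are updated by (4) after every round, and play ends at $\tau$.

1. Let $\varepsilon$ be the smallest dyadic number with $M\varepsilon\ge R$.
2. If $\varepsilon>1/4$, pull the null arm until the end. Otherwise set $\bar h_j\equiv0$, $\bar w_j\equiv1$ and $i=0$.
3. *Seed epoch $i$.* Pull the null arm $\lceil M\varepsilon\rceil$ times and record the contexts $z_1,z_2,\dots$. For each mode put $S=\lceil M\varepsilon\Delta/s_j\rceil$. If $N_k\le S$, open a fresh probe in every level-$k$ cell. Otherwise open one in each level-$k$ cell meeting $\{z_1,\dots,z_S\}$.
4. *Play $2^i$ main rounds.* In each, observe $x_t$ and draw a mode $(j,a,k,\Delta)$ uniformly. Consult its probe whose cell contains $x_t$, if there is one.
   - Raise alarm (A1) if $|\hat h(x_t)-\bar h_j(x_t,a)|>w(x_t)+\bar w_j(x_t,a)$.
   - If the probe is unresolved at $x_t$ and $\mathrm{gap}(x_t,a;\lambda_t)\le\kappa s_jw(x_t)$, where $\kappa=20(d+1)$, pull $a$ and give coordinate $j$ of $(r_t,c_t)$ to the probe. In all other cases pull an arm of highest score.
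   - Raise alarm (A2) if the sum of $\bar U_u(x_u)-r_u+\langle\lambda_u,c_u\rangle$ over this epoch's main rounds $u\le t$ exceeds $\Gamma'M\varepsilon$.
   - If an alarm was raised, double $\varepsilon$ and go to step 2.
5. Replace $(\bar h_j,\bar w_j)$ by the estimates and widths of the base probes. Increase $i$ by one and go to step 3.

---

To state the guarantee, define
$$R^*(p_1,p_2)=\min\big\{M,\ M^{\theta(p_1)}+(ZM)^{\theta(p_2)}\big\},$$
$$\Pi_R(p_1,p_2)=\min\Big\{\frac TR,\ MR^{-\frac1{1+p_1}}\Big\}+Z\min\Big\{\frac TR,\ MR^{-\frac1{1+p_2}}\Big\},$$
$$\Phi_R(p_1,p_2)=\min\big\{M,\ R+R^*(p_1,p_2)+\Pi_R(p_1,p_2)\big\}.$$
We will see that $R^*$ is the minimax regret, so $\Pi_R$ is the penalty for aiming at regret $R$.

**Theorem 3.1.** *For every $R\in[Z\sqrt B,M]$, ProbeCBwK satisfies*
$$\sup_{\mathcal I(p_1,p_2)}\mathrm{Reg}=\tilde O\big(\Phi_R(p_1,p_2)\big)\qquad\text{for all }p_1,p_2\ge\underline p.$$

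The main difficulty is that probes can use a large share of the budget while causing little regret. Prices must react to them, so the contexts worth probing depend on where the probes were placed. Freezing the model makes a single draw of seeds representative at all prices simultaneously (Lemma B.2). A frozen optimistic model, however, could keep choosing arms about which it knows little. We rule this out by showing that the large multiplier $\kappa$ makes the total optimism contract from one epoch to the next (Lemma B.1).

### 3.2 Lower Bound Results

**Theorem 3.2.** *Let $K\ge2$ and $Z\ge16$. Given any algorithm, put*
$$R=\max\Big\{Z\sqrt B,\ \sup_{\mathcal I_0}\mathrm{Reg}\Big\}\in[Z\sqrt B,M].$$
*For all $p_1,p_2>0$, provided $B\ge B_0(p_1,p_2,D)$,*
$$\sup_{\mathcal I(p_1,p_2)}\mathrm{Reg}\gtrsim\Phi_R(p_1,p_2).$$

Thus one number, the regret on affine instances, determines the best performance that an algorithm can have on all Hölder classes. The hard instances need only one non-null arm and one resource. Every pull has expected cost at least $1/Z$, so the bound also applies when $M$ comes from a known minimum cost.

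### 3.3 Applications

The optimality statements below assume the conditions of Theorem 3.2.

**Corollary 3.1.**

1. *The minimax regret over $\mathcal I(p_1,p_2)$ is $\tilde\Theta(R^*(p_1,p_2))$.*
2. *If $M=T$, the target $R=Z\sqrt B$ attains this rate for all $p_1,p_2\ge\underline p$.*
3. *If $M\ge\sqrt{BT}$, the target $R=\min\{M,(ZM)^{\theta(p_2)}\}$ attains it for all $p_1\ge\underline p$.*

For $p_1=p_2=p$, the two-stage algorithm of Han et al. (2023) guarantees $\tilde O((1+T\,\mathrm{OPT}/B)T^{\theta(p)})$ above a polynomial budget threshold. Their result covers general nonparametric classes. For Hölder instances with $T\,\mathrm{OPT}\asymp M$, Corollary 3.1 improves it by the factor $Z^{1-\theta(p)}(T/M)^{\theta(p)}$.

Now let $B\asymp T^b$ and $M\asymp T^m$, where $0<b\le m\le1$. Then $R^*\asymp T^e$ with
$$e=\min\big\{m,\ \max\{m\,\theta(p_1),\,(2m-b)\,\theta(p_2)\}\big\}.$$
We call adaptation between two classes *free* if one algorithm attains both minimax rates up to a factor $T^{o(1)}$.

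**Corollary 3.2.** *Consider two classes that differ in exactly one of $p_1,p_2$ and have minimax exponents $e<e'<m$.*

1. *If they differ in $p_1$, adaptation is free if and only if $e+e'\ge1$.*
2. *If they differ in $p_2$, adaptation is free if and only if $e+e'\ge1+m-b$.*

*Adaptation is free for all pairs of the first kind if and only if $2m\ge1+b$, and for all pairs of the second kind if and only if $m=1$.*

**Table 1.** The worst-case price of adaptation. Here $\ll$ denotes a polynomial gap.

| Regime | Unknown reward smoothness | Unknown cost smoothness |
|---|---|---|
| $M\asymp T$ | polylogarithmic | polylogarithmic |
| $\sqrt{BT}\le M\ll T$ | polylogarithmic | polynomial |
| $M\ll\sqrt{BT}$ | polynomial | polynomial |

**Costs of constant size.** Suppose $Z\asymp1$, and put $p=\max\{p_1,p_2\}$. The frontier becomes
$$R+B^{\theta(p)}+\min\{T/R,\ BR^{-1/(1+p)}\}.$$
In dimension one, a single algorithm is therefore optimal for all smoothness levels $\beta\le1$ exactly when $b\ge3/4$. For $T\ge B^2$ the frontier has order $\max\{R,BR^{-\beta/(1+\beta)}\}$, which is the frontier of Hadiji (2019) for a continuum-armed bandit with $B$ rounds.

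## 4 CONCLUSION

We have determined the price of unknown reward and cost smoothness in CBwK. It depends on how selective the budget forces the learner to be, and it appears for costs before it appears for rewards.

Several questions remain. We have not optimized the logarithmic factors or the dependence on $K$ and $d$. Our algorithm uses the locality of Hölder classes, so it does not cover every class with polynomial entropy. It would also be useful to find the frontier under a margin condition, for context distributions with a regular density, or when $M$ is unknown.

## A PROOF OF RESULTS IN SECTION 2

### A.1 Concentration inequalities

We use two standard forms of Freedman's inequality. Let $D_t$ be martingale differences with $|D_t|\le1$. With probability at least $1-\delta$, for all $n$,
$$\sum_{t\le n}D_t\le\sum_{t\le n}\mathbb E[D_t^2\mid\mathcal F_{t-1}]+\log(1/\delta). \tag{7}$$
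This follows from Ville's inequality and the bound $e^z\le1+z+z^2$ for $z\le1$.

Next, let $X_t\in[0,G]$ be adapted, with conditional means $\bar X_t$, and fix $\alpha\in(0,1/2]$. Apply (7) to $\pm\alpha(X_t-\bar X_t)/G$. This bounds $|\sum(X_t-\bar X_t)|$ by $\alpha\sum\bar X_t+(G/\alpha)\log(1/\delta)$. Rearranging, with probability at least $1-2\delta$, for all $n$,
$$\Big|\sum_{t\le n}(X_t-\bar X_t)\Big|\le2\alpha\min\Big\{\sum_{t\le n}X_t,\sum_{t\le n}\bar X_t\Big\}+\frac{2G}\alpha\log\frac1\delta. \tag{8}$$

We call $\sum\bar X_t$ the *compensator*. We apply these inequalities to polynomially many sequences, with $\delta=T^{-C}$. "With high probability" means that the total failure probability is $O(T^{-2})$.

### A.2 Proof of Lemma 2.1

Averaging a dynamic policy over rounds and histories, with null pulls after it stops, gives a feasible solution of (1). Hence $\mathrm{OPT}_{\rm DP}\le T\,\mathrm{OPT}$, as in Agrawal and Devanur (2016). Assumption 2.1 gives $T\,\mathrm{OPT}\le M$.

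For the second claim, run $\pi^*$ until $\tau$. Its expected reward is $\mathrm{OPT}\cdot\mathbb E\tau$. Its cost per round has mean $\mu\le\rho$ and variance at most $\rho$. If $\tau<T$, the total cost exceeds $B-1$. Hence in all cases
$$\rho(T-\tau)\le1+\Big|\sum_{t\le\tau}(c_t-\mu)\Big|.$$
The right side has expectation at most $1+\sqrt B$. Since $\mathrm{OPT}/\rho\le Z$, we get $\mathrm{OPT}\cdot\mathbb E(T-\tau)\le2Z\sqrt B$. ∎

### A.3 Proof of Lemma 2.2

Fix a probe. Write $s=s_j\le T$, $h=h_j(\cdot,a)$ and $\psi_i=\psi(x_i)$. Let $V_i$ be its matrix after $i$ samples, and let $w_i=\omega\|\psi_i\|_{V_{i-1}^{-1}}$.

**Part 1.** Since $\sigma_i^2\ge w_i$, we have $\|\psi_i\|^2_{V_{i-1}^{-1}}/\sigma_i^2\le\sqrt q/\omega\le1$. Since $\sigma_i^2\ge1/s$, we have $\operatorname{tr}V_n\le q(1+T^2)$. Using $z\le2\log(1+z)$ on $[0,1]$,
$$\sum_{i\le n}w_i^2/\sigma_i^2\le2\omega^2\log\det V_n\le\Gamma.$$
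Each sample is taken at an unresolved point, so $w_i^2/\sigma_i^2>\Delta w_i>\Delta^2/s$. This gives both bounds. Widths never increase because $V_i$ is increasing.

**Part 2.** Let $\xi=\Delta/(s\sqrt\Gamma)\le1$. Part 1 gives $\sum_i\sigma_i^{-2}\le\xi^{-2}$. By (2) and (3), $h=\langle\vartheta,\psi\rangle+\zeta$ on the cell, with $|\zeta|\le\xi$. The error of the ridge coefficient is
$$V_n^{-1}\Big(-\vartheta+\sum_i\frac{\psi_i\zeta(x_i)}{\sigma_i^2}+G_n\Big),\qquad G_n=\sum_i\frac{\psi_i(y_i-h(x_i))}{\sigma_i^2}.$$
In the $V_n^{-1}$ norm, the first term in parentheses is at most $C_0$, and the second is at most $(\sum_i\zeta(x_i)^2/\sigma_i^2)^{1/2}\le1$.

The first coordinate of $\psi$ equals 1, so Cauchy–Schwarz gives
$$1\le(V_n)_{11}\|\psi(x)\|_{V_n^{-1}}^2\le2\xi^{-2}\|\psi(x)\|_{V_n^{-1}}^2.$$
Thus $|\zeta(x)|\le\sqrt2\|\psi(x)\|_{V_n^{-1}}$, and
$$|\hat h(x)-h(x)|\le\big(C_0+3+\|G_n\|_{V_n^{-1}}\big)\|\psi(x)\|_{V_n^{-1}}. \tag{9}$$

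Take a $1/(2qT^2)$-net of the Euclidean unit ball, of size polynomial in $T$. For each $\nu$ in the net, apply (7) to
$$D_i=\frac{\langle\nu,\psi_i\rangle(y_i-h(x_i))}{\sigma_i^2}\,\mathbf 1\big\{|\langle\nu,\psi_i\rangle|\le\sigma_i^2,\ h(x_i)\le\sigma_i^2\big\}.$$
The conditional variance of $y_i$ is at most $h(x_i)$, so $\sum_{i\le n}D_i\le\|\nu\|_{V_n}^2+\log(1/\delta)$.

We now use induction on $n$. Suppose that all earlier intervals were valid, so that $h(x_i)\le\sigma_i^2$ for $i\le n$. Choose $\nu^*$ with $\|\nu^*\|_{V_n}=1$ and $\langle\nu^*,G_n\rangle=\|G_n\|_{V_n^{-1}}$. It lies in the unit ball. Its nearest net point $\nu$ satisfies $\|\nu\|_{V_n}\le2$ and $|\langle\nu-\nu^*,G_n\rangle|\le1$, because $\|G_n\|_2\le\sqrt qT^2$.

Moreover, $|\langle\nu,\psi_i\rangle|\le2w_i/\omega\le\sigma_i^2$, so every indicator equals one. Therefore $\|G_n\|_{V_n^{-1}}\le5+\log(1/\delta)$. For large $C_1$, (9) completes the induction.

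**Part 3.** Validity gives $\sigma^2\le v_j/s+2w$. If $sw>2\Delta v_j$, then $\Delta\sigma^2<w/2+2\Delta w\le w$. ∎

### A.4 Proof of Lemma 2.3

Each resource has total cost at most $B$, and $(c_{t,j}-\rho)^2\le c_{t,j}+\rho$. Hence $\sum_{t\le\tau}\|c_t-\rho\mathbf 1\|_2^2\le2dB$. With step size $\eta=Z/\sqrt B$, the usual gradient descent bound on any interval is $dZ^2/(2\eta)+\eta dB$. This proves (5).

Apply (5) on $[1,\tau]$. Take $\lambda=0$ if $\tau=T$. Otherwise take $Z$ times the coordinate vector of a depleted resource. Since $Z\rho\ge\mathrm{OPT}$,
$$\sum_{t\le\tau}\langle\lambda_t,c_t-\rho\mathbf 1\rangle\ge(T-\tau)\,\mathrm{OPT}-3dZ\sqrt B.$$
Consequently,
$$T\,\mathrm{OPT}-\sum_{t\le\tau}r_t\le\sum_{t\le\tau}\big[\mathrm{OPT}-\rho\|\lambda_t\|_1-r_t+\langle\lambda_t,c_t\rangle\big]+3dZ\sqrt B.$$
Feasibility of $\pi^*$ shows that $\mathrm{OPT}-\rho\|\lambda_t\|_1$ is at most the conditional mean of $L_t(x_t,a_t^*)$. Taking expectations and using Lemma 2.1 proves (6). ∎

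## B PROOF OF RESULTS IN SECTION 3

### B.1 Proof of Theorem 3.1

For a stage with $\varepsilon\le1/4$, write $R_\varepsilon=M\varepsilon$. Since $R_\varepsilon\ge R\ge\sqrt{ZM}$, each of $Z$, $Z\sqrt B$ and $Z/\varepsilon$ is at most $R_\varepsilon$. Also, each mode has at most $S\le2R_\varepsilon\Delta/s_j$ probes in an epoch.

**Lemma B.1 (No false alarms).** *With high probability, no alarm is raised in a stage whose base modes are adequate.*

*Proof.* All modes of such a stage are adequate. On the event of Lemma 2.2, all its probe intervals and frozen intervals contain the true means. Thus (A1) is never raised, and for non-null arms
$$L\le U\le L+2\sum_js_j\bar w_j. \tag{10}$$

Let $I$ be an initial segment of the main rounds of an epoch. Define
$$A(I)=\sum_{t\in I}\big[\bar U_t(x_t)-L_t(x_t,a_t)\big]\ge0,$$
$$\mathcal L_I=\sum_{t\in I}\big[L_t(x_t,a_t)+\rho\|\lambda_t\|_1\big],\qquad \mathcal L_I(\mu)=\sum_{t\in I}\big[L(x_t,a_t;\mu)+\rho\|\mu\|_1\big].$$
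We will show that $A(I)=\tilde O(R_\varepsilon)$. The hidden factors in this proof do not depend on $\Gamma'$, $p_1$, $p_2$ or the epoch.

**Step 1: Concentration.** Use (8) with $\alpha=\varepsilon$ and $G=\tilde O(Z)$. If either a sum or its compensator is $\tilde O(M)$, the two differ by $\tilde O(R_\varepsilon)$.

Let $\mu\in\Lambda$ be a price chosen before the epoch. The sums of $r_t$, $Zc_{t,j}$, $\langle\lambda_t,c_t\rangle$ and $\langle\mu,c_t\rangle$ are all at most $dM$. Apply the preceding observation to them, conditioning on the past and on $(x_t,a_t)$. It follows that the statistic in (A2) is $A(I)\pm\tilde O(R_\varepsilon)$. Together with (5), it also gives
$$\sum_{t\in I:\,a_t\ne K}v_j(x_t,a_t)=\tilde O(M),\qquad \mathcal L_I\le\mathcal L_I(\mu)+\tilde O(R_\varepsilon). \tag{11}$$

The score $\bar U_t(x_t)\in[0,1]$ is positive only in rounds with a non-null pull, so its sum is at most $M$. Writing $\mathbb E_x$ for integration against $P$, we obtain
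$$\sum_{t\in I}\big[\mathbb E_x\bar U_t(x)+\rho\|\lambda_t\|_1\big]=\mathcal L_I+A(I)\pm\tilde O(R_\varepsilon). \tag{12}$$

The null policy is strictly feasible in (1). By strong duality there is $\lambda^*\ge0$ with
$$\mathrm{OPT}=\mathbb E_x\max_aL(x,a;\lambda^*)+\rho\|\lambda^*\|_1.$$
The maximum lies in $[0,1]$, so $\|\lambda^*\|_1\le Z$. The compensator of $\max_aL(x_t,a;\lambda^*)$ is at most $T\,\mathrm{OPT}\le M$. Hence (11) with $\mu=\lambda^*$ gives
$$\mathcal L_I\le|I|\,\mathrm{OPT}+\tilde O(R_\varepsilon). \tag{13}$$

Finally, let $X_t=s_jw(x_t)$ if a probe receives a sample in round $t$, and let $X_t=0$ otherwise. Let $\bar X_t$ be its mean given the history before round $t$. By Lemma 2.2, each mode contributes at most $Ss_j\Gamma/\Delta\le2\Gamma R_\varepsilon$ to $\sum X_t$. Thus
$$\sum_{t\in I}X_t+\sum_{t\in I}\bar X_t=\tilde O(R_\varepsilon). \tag{14}$$

**Step 2: Excess width.** For the frozen model, define
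$$E(x,a)=\sum_j\big(s_j\bar w_j(x,a)-2\varepsilon v_j(x,a)\big)_+\quad(a<K),\qquad E(x,K)=0.$$
The arm pulled in round $t$ has gap at most $\kappa X_t$. By (10), (11) and (14),
$$A(I)\le2\sum_{t\in I}E(x_t,a_t)+\tilde O(R_\varepsilon). \tag{15}$$

**Step 3: The model produced by an epoch.** Let $I_i$ be the main rounds of a completed epoch, and let $E'$ be the excess width of the model it produces. Define
$$\Psi(\lambda)=\mathbb E_x\max_a\big[L(x,a;\lambda)+20E'(x,a)\big]+\rho\|\lambda\|_1,$$
and let $\lambda^\circ$ minimize $\Psi$ on $\Lambda$.

Fix $t\in I_i$ and $(x,a)$, and suppose that $y=L_t(x,a)+20E'(x,a)-\bar U_t(x)$ is positive. Then $a<K$, and by (10),
$$0<y\le20E'(x,a)-\mathrm{gap}(x,a;\lambda_t).$$
Choose the index $j$ contributing most to $E'(x,a)$. Consider the base probe for $(j,a)$ covering $x$, in its state at round $t$. Since widths never increase, it has $s_jw(x)>2\varepsilon v_j(x,a)$ and $\kappa s_jw(x)\ge20E'(x,a)$.

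This probe is therefore unresolved at $x$, and it passes the gap condition. If $x_t=x$ and its mode is drawn, then $\kappa X_t\ge y$. The mode is drawn with probability $1/J$. Maximizing over $a$ and integrating over $x$ gives
$$\Psi(\lambda_t)\le\mathbb E_x\bar U_t(x)+\rho\|\lambda_t\|_1+\kappa J\bar X_t.$$
Summing over $I_i$ and using (12)–(14),
$$|I_i|\,\Psi(\lambda^\circ)\le|I_i|\,\mathrm{OPT}+A(I_i)+\tilde O(R_\varepsilon). \tag{16}$$

**Step 4: Contraction.** Let $I$ be an initial segment of the next epoch's main rounds, so that $|I|\le2|I_i|$. Apply (8) with $\alpha=\varepsilon$ to $\max_a[L(x_t,a;\lambda^\circ)+20E'(x_t,a)]$, which lies in $[0,\tilde O(Z)]$. Using (16), $\varepsilon\le1/4$ and $\varepsilon|I|\,\mathrm{OPT}\le R_\varepsilon$,
$$\mathcal L_I(\lambda^\circ)+20\sum_{t\in I}E'(x_t,a_t)\le(1+2\varepsilon)|I|\Psi(\lambda^\circ)+\tilde O(R_\varepsilon)\le|I|\,\mathrm{OPT}+3A(I_i)+\tilde O(R_\varepsilon).$$
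By (10) and weak duality, each summand on the left of (12) is at least OPT. Hence (11) and (12) give
$$|I|\,\mathrm{OPT}\le\mathcal L_I(\lambda^\circ)+A(I)+\tilde O(R_\varepsilon).$$
Combining these two inequalities with (15) yields $10A(I)\le3A(I_i)+A(I)+\tilde O(R_\varepsilon)$, that is,
$$A(I)\le\tfrac13A(I_i)+\tilde O(R_\varepsilon).$$

Epoch 0 has one main round, so $A(I_0)\le1+dZ=O(R_\varepsilon)$. By induction, $A(I)=\tilde O(R_\varepsilon)$ throughout the stage. For large $C_2$, alarm (A2) is therefore never raised. ∎

The next lemma makes no assumption on the accuracy of the frozen model.

**Lemma B.2 (Missed gains).** *Fix a tolerance $\varepsilon\le1/4$ and an epoch number. Let $I$ be the main rounds of that epoch, with $I=\emptyset$ if it is not reached. Then*
$$\mathbb E\sum_{t\in I}\big[L_t(x_t,a_t^*)-\bar U_t(x_t)\big]_+=\tilde O\big(R_\varepsilon+M^{\theta(p_1)}+(ZM)^{\theta(p_2)}+\Pi_{R_\varepsilon}(p_1,p_2)\big).$$

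*Proof.* **Step 1: Attributing a gain to one coordinate.** Define
$$\mathrm{err}_j=s_j\big(|h_j-\bar h_j|-\bar w_j\big)_+.$$
Suppose that $H=L_t(x,a)-\bar U_t(x)>0$. Then $a<K$ and $L_t(x,a)>0$. With the convention $\lambda_{t,0}=1$, this implies $\lambda_{t,j}h_j(x,a)\le1$, and hence $(\lambda_{t,j}/s_j)v_j(x,a)\le2$ for every $j$.

The score of $a$ is less than $L_t(x,a)\le1$, so it is not truncated. Therefore
$$H+\mathrm{gap}(x,a;\lambda_t)\le\sum_j\frac{\lambda_{t,j}}{s_j}\,\mathrm{err}_j(x,a).$$
For the index $j$ of the largest summand,
$$\frac{\mathrm{err}_j(x,a)}{v_j(x,a)}\ge\frac H{2(d+1)},\qquad \mathrm{gap}(x,a;\lambda_t)\le(d+1)\,\mathrm{err}_j(x,a). \tag{17}$$

For dyadic $\Delta\in[\varepsilon,1/4]$, define
$$\mathcal B_{j,a,\Delta}(\lambda)=\big\{x:\ \mathrm{err}_j(x,a)>4\Delta v_j(x,a),\ \ \mathrm{gap}(x,a;\lambda)\le2(d+1)\,\mathrm{err}_j(x,a)\big\}.$$
Let $\tilde\lambda_t$ be $\lambda_t$ rounded down to multiples of $1/T$. Rounding changes any gap by at most $2d/T$. This is at most $(d+1)\,\mathrm{err}_j$ whenever $\mathrm{err}_j>4\Delta v_j$, because $\Delta\ge1/T$.

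Fix dyadic cutoffs $\Delta_j^*\ge\varepsilon$, to be chosen later. Take the largest dyadic $\Delta$ with $8(d+1)\Delta<H$. Then $\Delta\le1/4$ and $H\le16(d+1)\Delta$. By (17), either $\Delta<\Delta_j^*$ or $x\in\mathcal B_{j,a,\Delta}(\tilde\lambda_t)$.

The expected number of rounds with $a_t^*\ne K$ is at most $M$. Hence the expectation in the lemma is at most a constant times
$$\sum_j\Big(M\Delta_j^*+\sum_{a<K}\ \sum_{\Delta_j^*\le\Delta\le1/4}\Delta\,\mathbb EY_{j,a,\Delta}\Big),\qquad Y_{j,a,\Delta}=\sum_{t\in I}P\big(\mathcal B_{j,a,\Delta}(\tilde\lambda_t)\big). \tag{18}$$

**Step 2: A probed cell.** Fix $(j,a,\Delta)$ and drop these indices, writing $s=s_j$ and $p=p_{(j)}$. Let $k\ge k_j$ be the least level satisfying (3). Either $k=k_j$, in which case $N_k\le S$, or
$$N_k\le2^D(C_0s\sqrt\Gamma/\Delta)^p. \tag{19}$$
Suppose for now that $k\le\lceil\log_2T\rceil$, so that this mode is in use. For a cell $Q$, let $Y_Q=\sum_{t\in I}P(Q\cap\mathcal B(\tilde\lambda_t))$.

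Suppose that $Q$ has a probe, its mode is drawn, and $x_t\in Q\cap\mathcal B(\tilde\lambda_t)$. If (A1) is not raised, validity of the probe gives $\mathrm{err}\le2sw$ at $x_t$. Then $sw>2\Delta v$, so the probe is unresolved. The gap at $\lambda_t$ is at most $3(d+1)\,\mathrm{err}\le\kappa sw$, so the probe receives a sample.

By Lemma 2.2, there are at most $\Gamma s/\Delta^2+1$ such rounds, including a possible alarm. Their compensator is $Y_Q/J$. By (8) with $\alpha=1/2$, with high probability every probed cell satisfies
$$Y_Q\le y_0,\qquad y_0=\tilde O(s/\Delta^2). \tag{20}$$
If $N_k\le S$, all cells are probed and $Y\le Sy_0$. Since $Y\le T$ on the failure event,
$$\Delta\,\mathbb EY=\tilde O(R_\varepsilon). \tag{21}$$

**Step 3: From probed cells to all cells.** Suppose that $N_k>S$. Let $Q(z)$ be the cell containing $z$, and put $\phi_\lambda(z)=P(\mathcal B(\lambda)\mid Q(z))$. This function lies in $[0,1]$ and has mean $P(\mathcal B(\lambda))$.

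The frozen model, and hence each $\phi_\lambda$, is fixed before the seeds are drawn. Apply (8) with $\alpha=1/2$ to the seeds, for each of the at most $(T^2+1)^d$ rounded prices. With high probability, all these prices satisfy
$$P(\mathcal B(\lambda))\le\frac2S\sum_{l\le S}\phi_\lambda(z_l)+\frac{O(\log T)}S.$$
We may substitute $\tilde\lambda_t$, even though it depends on the seeds. Summing over $t$ and using (20),
$$Y\le\frac{2y_0}S\sum_{l\le S}\frac1{P(Q(z_l))}+\tilde O(T/S).$$
For $z\sim P$ we have $\mathbb E[1/P(Q(z))]\le N_k$. With (19) and $S\ge R_\varepsilon\Delta/s$, this gives
$$\Delta\,\mathbb EY=\tilde O\big((s/\Delta)^{1+p}+sT/R_\varepsilon\big). \tag{22}$$
If instead $k>\lceil\log_2T\rceil$, then $Y\le T\le N_k$, so (22) follows directly from (19).

**Step 4: Choosing the cutoffs.** For each $j$ we have two choices, each rounded up to a dyadic number.

- Take $\Delta_j^*=\max\{\varepsilon,(sM)^{\theta(p)}/M\}$. Then $(s/\Delta)^{1+p}\le(sM)^{\theta(p)}$ for $\Delta\ge\Delta_j^*$. By (21) and (22), index $j$ contributes $\tilde O(R_\varepsilon+(sM)^{\theta(p)}+sT/R_\varepsilon)$ to (18).
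- Take $\Delta_j^*=\max\{\varepsilon,\ s\,(2^D(C_0\sqrt\Gamma)^p/R_\varepsilon)^{1/(1+p)}\}$. By (19), $N_k\le S$ for all $\Delta\ge\Delta_j^*$. By (21), index $j$ contributes $\tilde O(R_\varepsilon+sMR_\varepsilon^{-1/(1+p)})$.

Using the better choice for each $j$ proves the lemma. ∎

**Completing the proof of Theorem 3.1.** We have $N_{k_j}>2^{-D}M\varepsilon^2/s_j$. Hence the base modes are adequate as soon as
$$s_jM(\varepsilon/s_j)^{2+p_{(j)}}\ge2^D(C_0\sqrt\Gamma)^{p_{(j)}}\qquad\text{for all }j.$$
Let $\varepsilon^\dagger$ be the first tolerance in the doubling sequence that satisfies these inequalities or exceeds $1/4$. Then
$$M\varepsilon^\dagger=\tilde O\big(R+M^{\theta(p_1)}+(ZM)^{\theta(p_2)}\big).$$
By Lemma B.1, later stages occur with probability $O(T^{-2})$. Each summand in (6) is at most $1+dZ$, so these stages contribute $O(1)$. If $\varepsilon^\dagger>1/4$, its stage pulls only the null arm and contributes at most $M\le4M\varepsilon^\dagger$.

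There remain $O(\log^2T)$ epochs, each with $R\le R_\varepsilon\le M\varepsilon^\dagger$. The seeding rounds of an epoch contribute at most $\lceil R_\varepsilon\rceil$. In a main round, split the summand of (6) as
$$\big[L_t(x_t,a_t^*)-\bar U_t(x_t)\big]+\big[\bar U_t(x_t)-L_t(x_t,a_t)\big].$$
Lemma B.2 bounds the expected sum of the first terms, and $\Pi_{R_\varepsilon}\le\Pi_R$. By optional stopping, the expected sum of the second terms equals the expected final value of the statistic in (A2). That value is at most $\Gamma'R_\varepsilon+1+dZ$.

Summing over epochs, and also using $\mathrm{Reg}\le M$, proves the theorem. ∎

### B.2 Proof of Theorem 3.2

We use one non-null arm and one resource. Any further arms and resources are identically zero. We first bound $\overline{\mathrm{Reg}}=T\,\mathrm{OPT}-\mathbb E\sum_{t\le\tau}r_t$ from below.

**Step 1: The instances.** Given $u:[0,1]^D\to[-1/2,1/2]$ with $u(0)=0$, consider two families:
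$$(s,p)=(1,p_1):\quad f^*=\frac{1+u}2,\ \ g^*=\frac4Z;\qquad\qquad (s,p)=(Z,p_2):\quad f^*=\frac12,\ \ g^*=\frac{4(1-u)}Z.$$
Rewards and costs are independent Bernoulli variables. Since $g^*\in[2/Z,6/Z]$, Assumption 2.1 holds.

In both families, $f^*-(Z/8)g^*=u/2$. The bound $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le(y-y')^2/(y'(1-y'))$ shows that replacing $u$ by $u'$ gives divergence at most
$$16\,(u(x)-u'(x))^2/s \tag{23}$$
for one pull at $x$.

Choose points $z_1,\dots,z_N\in[1/2,1]^D$ separated by $\Omega(N^{-1/D})$. Give each probability $n/T$, where $Nn\le T/2$, and put the remaining mass at the origin. Let $\varphi_l$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$ and $\varphi_l(z_l)=1$. Take the supports to be disjoint, of width $\asymp N^{-1/D}$, and away from the origin.

By scaling, there is $c_1=c_1(p,D)\le1/8$ with the following property. Every function $u=-\alpha x^{(1)}+\sum_l\alpha_l\varphi_l$ with $|\alpha|,|\alpha_l|\le2\Delta$ gives an instance in $\mathcal I(p_1,p_2)$, provided
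$$\Delta\le c_1\min\{1,sN^{-1/p}\}. \tag{24}$$
Here $x^{(1)}$ is the first coordinate of $x$.

Let $T_l$ be the number of non-null pulls at $z_l$. The total cost is at most $B$, so the algorithm's expected reward is at most $ZB/8+\frac12\sum_lu(z_l)\mathbb ET_l$.

Now take any $n_l\in[0,n]$ with $\sum_ln_l\le M/8$. A static policy making $n_l$ expected pulls at $z_l$ spends at most $3B/4$ there. It can spend exactly the remainder at the origin, since $(T/2)(4/Z)\ge2B$. Therefore
$$\overline{\mathrm{Reg}}\ge\frac12\sum_lu(z_l)\,(n_l-\mathbb ET_l). \tag{25}$$

We also need a testing inequality. Suppose that two instances, labelled $+$ and $-$, share their context distribution, and that their transcripts have KL divergence at most $1/2$. By Pinsker's inequality, their conditional probabilities of pulling in round $t$, given $x_t=z_l$, differ by at most $1/2$. Rounds after stopping count as null pulls. Multiplying by $n/T$ and summing over $t$ gives
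$$(n-\mathbb E_+T_l)+\mathbb E_-T_l\ge n/2. \tag{26}$$

**Step 2: The minimax term.** For a small constant $c=c(p,D)\le1/4$, take
$$N=\big\lceil(sM)^{p/(2+p)}\big\rceil,\qquad n=\frac M{8N},\qquad \Delta=c\min\big\{1,s(sM)^{-1/(2+p)}\big\}.$$
These satisfy (24). Let $u=\Delta\sum_l\epsilon_l\varphi_l$, with independent uniform signs $\epsilon_l$. By (23), flipping one sign gives transcript divergence at most $64\Delta^2n/s\le8c^2\le1/2$.

Use (25) with $n_l=n\mathbf 1\{\epsilon_l=1\}$, average over the signs, and apply (26). Some instance satisfies
$$\overline{\mathrm{Reg}}\ge\Delta Nn/8\gtrsim\min\{M,(sM)^{\theta(p)}\}. \tag{27}$$

**Step 3: The adaptation term.** For a small constant $c=c(p,D)$, take
$$\Delta=c\min\{1,sR^{-1/(1+p)}\},\qquad N=\lceil1536R\Delta/s\rceil,\qquad n=\min\Big\{\frac M8,\frac T{2N}\Big\}.$$
We have $N\le1537R^{p/(1+p)}$, so (24) holds when $c$ is small enough. Since $R\ge s$, we also have $R\Delta/s\ge c$, and hence $N\lesssim R\Delta/s$.

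The function $u_-=-\Delta x^{(1)}$ gives an instance in $\mathcal I_0$. By Lemma 2.1 and the definition of $R$, it has $\overline{\mathrm{Reg}}_-\le3R$. By (25) with all $n_l=0$,
$$\frac\Delta4\sum_l\mathbb E_-T_l\le\overline{\mathrm{Reg}}_-\le3R.$$
Choose $l$ with $\mathbb E_-T_l\le12R/(\Delta N)$, and let $u_+=u_-+2\Delta\varphi_l$. By (23), the divergence from the $-$ transcript to the $+$ transcript is at most
$$64\Delta^2\,\mathbb E_-T_l/s\le768R\Delta/(sN)\le1/2.$$

We have $u_+(z_l)\ge\Delta$, while $u_+$ is negative at the other points $z_{l'}$. Hence (25) gives $\overline{\mathrm{Reg}}_+\ge\frac\Delta2(n-\mathbb E_+T_l)$. By (26),
$$\overline{\mathrm{Reg}}_++2\,\overline{\mathrm{Reg}}_-\ge\frac{\Delta n}4\gtrsim\min\Big\{M,\ sMR^{-1/(1+p)},\ \frac{sT}R\Big\}. \tag{28}$$
Both instances belong to $\mathcal I(p_1,p_2)$.

**Step 4: Conclusion.** Apply (27) and (28) to both families. Some one-resource instance has $\overline{\mathrm{Reg}}\gtrsim\min\{M,R^*+\Pi_R\}$. By Lemma 2.1, passing to $\mathrm{Reg}$ loses at most $2Z\sqrt B$. This loss is negligible for $B\ge B_0$, because
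$$R^*\ge Z\sqrt B\cdot B^{\theta(p_2)-1/2}.$$
Finally, either $R=Z\sqrt B\le R^*$, or $R$ is the worst-case regret on $\mathcal I_0\subset\mathcal I(p_1,p_2)$. In both cases the term $R$ can be included in the lower bound. ∎

### B.3 Details of Results in Section 3.3

Both corollaries use the identity
$$sM\big((sM)^{\theta(p)}\big)^{-1/(1+p)}=(sM)^{\theta(p)}. \tag{29}$$
It shows that the corresponding term of $\Pi_R$ is at most $(sM)^{\theta(p)}$ whenever $R\ge(sM)^{\theta(p)}$.

**Proof of Corollary 3.1.** The lower bound is Theorem 3.2, and the upper bounds are trivial if $R^*=M$. Assume that $R^*<M$.

For part 1, take $R=R^*$. Then (29) gives $\Pi_R\le R^*$.

For part 2, we have $R=\sqrt{ZT}\le R^*$ and $\Pi_R\le2ZT/R=2R$.

For part 3, (29) bounds the cost term of $\Pi_R$ by $R$. The reward term is at most $T/R\le R$, because $R^2\ge ZM\ge T$. ∎

**Proof of Corollary 3.2.** Let $s=1$ if the classes differ in $p_1$, and $s=Z$ otherwise. Let $p'$ be the larger value of the exponent in which they differ. The criterion in the statement says that $sT^{1-e}\lesssim T^{e'}$.

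If it holds, take $R\asymp T^e$ to be the minimax rate of the smoother class. This is optimal for that class by the proof of Corollary 3.1. On the rougher class, the unchanged term of $\Pi_R$ is at most $R$ by (29), and the changed term is at most $sT/R\lesssim T^{e'}$. Thus adaptation is free.

Conversely, an algorithm that is optimal for the smoother class has $R\le T^{e+o(1)}$ in Theorem 3.2. Since $e<e'<m$, we have $T^{e'}\asymp(sM)^{\theta(p')}$. By (29),
$$sMR^{-1/(1+p')}\ge T^{e'+(e'-e)/(1+p')-o(1)}.$$
Both this quantity and $M$ exceed $T^{e'}$ by a polynomial factor. The lower bound $\Phi_R$ can therefore be at most $T^{e'+o(1)}$ only if $sT/R\le T^{e'+o(1)}$, which gives the criterion.

Finally, all minimax exponents exceed $m-b/2$. For either kind of pair, both $e$ and $e'$ can be chosen arbitrarily close to this value, because $\theta$ ranges over $(1/2,1)$. The infimum of $e+e'$ is thus $2m-b$. The two criteria hold for all pairs exactly when $2m-b\ge1$ and $2m-b\ge1+m-b$, respectively. ∎
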